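\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\W}{\mathcal{W}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\B}{\mathcal{B}_{\mathbf{R}}}
\newcommand{\Zd}{\mathbb{Z}_d}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
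\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\Tr}{Tr}

\title{Bell sampling on qudits by swapping partners:\\
a short proof of the skewed sampling and conjugation theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skewed Bell sampling, due to Allcock, Doriguello, Ivanyos, and Santha
(arXiv'25), extends Bell difference sampling to qudits of every dimension
$d\geq 2$. Their main theorem has two parts: a fixed unitary turns four copies
of any stabiliser state into their complex conjugate up to a Pauli operator,
and the resulting measurement samples from an explicit convolution. In this
paper we give a short, self-contained proof of both parts in full generality.
We obtain the distribution by exchanging two registers in a pair of Bell
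measurements, as in entanglement swapping. The conjugation property then
follows from the value of this distribution at zero and the equality case of
Cauchy--Schwarz. The argument needs no Fourier self-duality, no sign
corrections in even dimensions, and no classification of stabiliser states.
It also identifies the unknown Pauli operator, which can be read off a single
measurement outcome.
\end{abstract}

\section{Introduction}

Stabiliser states underlie much of quantum error correction~\cite{Got97} and
of the classical simulation of quantum circuits~\cite{AG04}. On qubits, the
standard way to extract information from copies of such a state is \emph{Bell
sampling}~\cite{Mon17}, or its variant \emph{Bell difference
sampling}~\cite{GNW21}. These measurements lead to algorithms for
learning~\cite{Mon17} and testing~\cite{GNW21}, and to lower bounds for
pseudorandom states~\cite{GIKL24}.

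For qudits of dimension $d>2$, the same measurements may output nothing but
uniform noise~\cite{ADIS24}. Allcock, Doriguello, Ivanyos, and
Santha~\cite{ADIS25} resolved this by permuting the computational basis of
half of the copies before measuring, and derived several learning and testing
algorithms from their analysis of the new primitive.

Here we give a simpler proof of that analysis. The construction and the two
results below belong to~\cite{ADIS25}. Our contribution is the argument, and
we do not revisit the algorithms built on them.

\subsection{Skewed Bell sampling on qudits}

Let $\omega\triangleq \mathrm{e}^{2\pi\mathrm{i}/d}$. The Weyl operators
$\W_{\bx}$ on $n$ qudits and the Bell states $\ket{\W_{\bx}}$ are labelled by
$\bx\in\Zd^{2n}$, and a pure state $\ket{\psi}$ has \emph{characteristic
distribution} $p_\psi(\bx)\triangleq d^{-n}|\bra{\psi}\W_{\bx}\ket{\psi}|^2$
(see Section~\ref{sec:prelim}). Fix $k\geq 1$ and a matrix
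$\bR\in\Zd^{k\times k}$ with $\bR^\top\bR=-\bI$. Its determinant is a unit, so
$\bR$ is invertible and $\bR\bR^\top=-\bI$ too. On $k$ registers of $n$ qudits
it defines the permutation unitary
\begin{align*}
    \B:\ket{\bQ}\mapsto\ket{\bQ\bR},
    \qquad \bQ=[\bq_1,\dots,\bq_k]\in\Zd^{n\times k}.
\end{align*}
As observed in~\cite{ADIS25}, $k=4$ is available in every dimension.
Lagrange's four-square theorem supplies integers with
$a_1^2+a_2^2+a_3^2+a_4^2=d-1$, and the columns of
\begin{align*}
    \bR=\begin{pmatrix}
        a_1 & a_2 & a_3 & a_4 \\
        a_2 & -a_1 & a_4 & -a_3 \\
        a_3 & -a_4 & -a_1 & a_2\\
        a_4 & a_3 & -a_2 & -a_1
    \end{pmatrix}
\end{align*}
are pairwise orthogonal with squared length $d-1$. Everything below holds for
all $d\geq2$, all $n,k\geq 1$, and every $\bR$ with $\bR^\top\bR=-\bI$.

\begin{result}[\cite{ADIS25}]\label{res:conj}
    For each stabiliser state $\ket{\St}\in(\mathbb{C}^d)^{\otimes n}$ there
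    is a Pauli operator $\mathcal{P}$ such that $\B\ket{\St}^{\otimes k}$ and
    $\mathcal{P}\ket{\St^\ast}^{\otimes k}$ are the same state.
\end{result}

\begin{definition}[Skewed Bell difference sampling]\label{def:skewed}
    A \emph{round} of skewed Bell sampling prepares
    $\ket{\psi}^{\otimes k}\otimes\B^\dagger\ket{\psi}^{\otimes k}$ and, for
    $i=1,\dots,k$, measures registers $i$ and $k+i$ in the Bell basis. The
    outcomes form the columns $\bX_i$ of a matrix $\bX\in\Zd^{2n\times k}$.
    We write $b_\psi$ for the distribution of the difference of the outcomes
    of two independent rounds.\footnote{This is the distribution $b_\psi$
    defined by a trace formula in~\cite[Section~3]{ADIS25}. Using $\B$ in
    place of $\B^\dagger$ amounts to replacing $\bR$ by
    $\bR^{-1}=-\bR^\top$, which satisfies the same hypothesis.}
\end{definition}

\begin{result}[\cite{ADIS25}]\label{res:dist}
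    For every pure state $\ket{\psi}\in(\mathbb{C}^d)^{\otimes n}$,
    \begin{align*}
        b_\psi(\bX)=\sum_{\bY\in\Zd^{2n\times k}}\prod_{i=1}^k
        p_\psi(\bX_i+\bY_i)\,p_\psi((\bY\bR)_i).
    \end{align*}
    For a stabiliser state, the $k$ columns are independent and uniform over
    the labels of its stabiliser group.
\end{result}

The full statement in~\cite{ADIS25} also expresses $b_\psi$ as a character
sum. We prove that formula too (Theorem~\ref{thr:dist}).

\subsection{The simplified proof}

Think of the Bell outcome on $\ket{\alpha}\ket{\beta^\ast}$ as a formal
difference ``$\alpha-\beta$''. Interchanging $\alpha$ and $\beta$ negates it in
distribution. Subtracting two such outcomes is therefore the same as
\emph{adding} the outcomes on $\ket{\alpha}\ket{\beta^\ast}$ and
$\ket{\beta}\ket{\alpha^\ast}$. The second state is never prepared and only
serves the analysis. Its advantage is that a sum of two Bell outcomes does not
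change when the two pairs swap partners:
\begin{align*}
    \text{``}\,(\alpha-\beta)+(\beta-\alpha)
    =(\alpha-\alpha)+(\beta-\beta)\,\text{''}.
\end{align*}
On the right we are measuring $\ket{\alpha}\ket{\alpha^\ast}$ and
$\ket{\beta}\ket{\beta^\ast}$, which gives independent samples from $p_\alpha$
and $p_\beta$. This is where the convolution comes from. The rigorous version,
Lemma~\ref{lem:swap}, concerns two arbitrary states and does not involve
$\bR$. Result~\ref{res:dist} follows by substitution.

We then deduce Result~\ref{res:conj} from Result~\ref{res:dist}. No outcome of
a round has probability above $d^{-kn}$, yet for a stabiliser state two rounds
agree with probability exactly $d^{-kn}$. Every possible outcome must
therefore attain the bound, and attaining it is precisely the conjugation
property. Table~\ref{tab:comparison} lists what these two steps replace.

\begin{table}[t]
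    \centering
    \small
    \renewcommand{\arraystretch}{1.3}
    \begin{tabular}{|p{0.2\linewidth}|p{0.42\linewidth}|p{0.27\linewidth}|}
        \hline
        Statement & Proof in \cite{ADIS25} & This work \\ \hline\hline
        Character sum for $b_\psi$ &
        Weyl expansion of the skewed projector on $4k$ registers, giving a
        triple sum with two families of signs to cancel &
        Expectation of~\eqref{eq:projector} in a product state \\ \hline
        Convolution for $b_\psi$ &
        Fourier self-duality of $p_\psi$ and a second triple sum &
        Exchange of two registers in~\eqref{eq:projector} \\ \hline
        Conjugation &
        Description of stabiliser states by Lagrangian submodules and phase
        functions, their uniqueness, and matching of phase functions &
        Equality in Cauchy--Schwarz at $\bX=\mathbf{0}$ \\ \hline
    \end{tabular}
    \caption{Ingredients of the two proofs. Both also use the action of $\B$
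    on Weyl operators and the uniformity of $p_{\St}$, which are reproved in
    Lemmas~\ref{lem:intertwine} and~\ref{lem:uniform}.}
    \label{tab:comparison}
\end{table}

\paragraph*{Related work.}
For $\ket{\beta}=\ket{\alpha^\ast}$, the identity in Lemma~\ref{lem:swap} is
due to Gross, Nezami, and Walter~\cite[Theorem~3.2]{GNW21} on qubits and
to~\cite{ADIS24} in odd prime dimensions. For $d=2$, the
projector~\eqref{eq:projector} is the one used in~\cite{GNW21}, where it is
evaluated through Fourier self-duality. For two arbitrary states, the identity
is in substance a finite version of Sussman's identity for radar ambiguity
functions~\cite{Sus62}. The invariance under swapping partners is the principle
behind entanglement swapping~\cite{ZZHE93}. We claim neither as new. What we
have not seen elsewhere is the use of that principle to analyse (skewed) Bell
difference sampling, or the derivation of Result~\ref{res:conj} from
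Result~\ref{res:dist}.

Hinsche, Eisert, and Carrasco~\cite{HEC25} view Bell measurements as Fourier
sampling of a commuting family of operators. Holt and Subramanian~\cite{HS26}
build such families from self-orthogonal codes and learn stabiliser groups of
mixed qudit states. That framework gives outcome distributions in
character-sum form. Qi, Xu, Feng, and Li~\cite{QXFL26} apply skewed Bell
difference sampling to agnostic learning in odd prime dimensions.

\section{Preliminaries}\label{sec:prelim}

All states are unit vectors. A star denotes entrywise complex conjugation in
the computational basis, and $\propto$ denotes equality up to a scalar of
modulus one. Arithmetic on labels is always modulo $d$. We set up the notation
for $m$ qudits, with $N\triangleq d^m$, and use it for $m=n$ and $m=kn$.

\subsection{Weyl operators and the Pauli group}

Let $\langle\bv,\bw\rangle\triangleq\sum_j v_jw_j$ on $\Zd^m$. For
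$\bx=(\bv,\bw)$ and $\by=(\bv',\bw')$ in $\Zd^{2m}$, let
$[\bx,\by]\triangleq\langle\bv,\bw'\rangle-\langle\bw,\bv'\rangle$. Summing a
geometric series in each coordinate gives
\begin{align}\label{eq:sum}
    \sum_{\bz\in\Zd^{2m}}\omega^{[\bz,\bx]}
    =N^2\cdot\mathbf{1}[\bx=\mathbf{0}].
\end{align}
The \emph{Weyl operators} are defined by
$\W_{\bx}\ket{\bq}\triangleq\omega^{\langle\bv,\bq\rangle}\ket{\bq+\bw}$.
Directly from this definition,
\begin{align}\label{eq:weyl}
    \W_{\bx}\W_{\by}=\omega^{\langle\bv,\bw'\rangle}\W_{\bx+\by}
    =\omega^{[\bx,\by]}\W_{\by}\W_{\bx}.
\end{align}
Likewise $\W_{\bx}^\dagger\propto\W_{-\bx}$,
$\W_{(\bv,\bw)}^\ast=\W_{(-\bv,\bw)}$, and $\Tr[\W_{\bx}]=0$ for
$\bx\neq\mathbf{0}$. With
$\tau\triangleq(-1)^d\mathrm{e}^{\mathrm{i}\pi/d}$, the \emph{Pauli group} is
$\mathscr{P}_d^m\triangleq\{\tau^s\W_{\bx}:s\in\mathbb{Z},\,\bx\in\Zd^{2m}\}$,
and we call $\bx$ the \emph{label} of $\tau^s\W_{\bx}$.

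The Weyl operators of~\cite{ADIS25} carry an extra factor
$\tau^{\langle\bv,\bw\rangle}$. We omit it, since it changes neither the Pauli
group, nor $p_\psi$, nor the Bell measurement.

\subsection{Bell measurements}

Let $\ket{\Phi^+}\triangleq N^{-1/2}\sum_{\bq}\ket{\bq,\bq}$ and
$\ket{\W_{\bx}}\triangleq(\W_{\bx}\otimes\bI)\ket{\Phi^+}$. These $N^2$
\emph{Bell states} form an orthonormal basis, because
$\langle\W_{\bx}|\W_{\by}\rangle=N^{-1}\Tr[\W_{\bx}^\dagger\W_{\by}]$. The
operator $\W_{\bz}\otimes\W_{\bz}^\ast$ permutes the vectors $\ket{\bq,\bq}$
and so fixes $\ket{\Phi^+}$. By~\eqref{eq:weyl},
\begin{align}\label{eq:eigen}
    (\W_{\bz}\otimes\W_{\bz}^\ast)\ket{\W_{\bx}}
    =\omega^{[\bz,\bx]}\ket{\W_{\bx}}.
\end{align}
For any states $\ket{\alpha},\ket{\beta}$ we have
$\langle\W_{\bx}|\alpha,\beta^\ast\rangle
=N^{-1/2}\sum_{\bq}\langle\beta|\bq\rangle\bra{\bq}\W_{\bx}^\dagger\ket{\alpha}
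=N^{-1/2}\bra{\beta}\W_{\bx}^\dagger\ket{\alpha}$. A Bell measurement of
$\ket{\alpha,\beta^\ast}$ thus has outcome distribution
\begin{align}\label{eq:r}
    r_{\alpha\beta}(\bx)\triangleq N^{-1}|\bra{\alpha}\W_{\bx}\ket{\beta}|^2,
    \qquad\text{where}\quad r_{\alpha\alpha}=p_\alpha
    \quad\text{and}\quad r_{\beta\alpha}(-\bx)=r_{\alpha\beta}(\bx).
\end{align}
The last equality uses $\W_{-\bx}\propto\W_{\bx}^\dagger$. In particular,
$p_\alpha$ is a probability distribution.

\subsection{Stabiliser states}

\begin{definition}[Stabiliser state]\label{def:stab}
    A state $\ket{\St}\in(\mathbb{C}^d)^{\otimes n}$ is a \emph{stabiliser
    state} if it is fixed by every element of a subgroup
    $\St\subset\mathscr{P}_d^n$ of size $d^n$. We write
    $\M\subset\Zd^{2n}$ for the set of labels of $\St$.
\end{definition}

Stabiliser groups may also be defined by maximality instead of size.
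Appendix~\ref{app:maximal} checks that Definition~\ref{def:stab} covers that
convention.

\begin{lemma}\label{lem:uniform}
    The set $\M$ is a subgroup of size $d^n$, and $p_{\St}$ is uniform on
    $\M$.
\end{lemma}
\begin{proof}
    By~\eqref{eq:weyl}, taking labels is a homomorphism. It is injective on
    $\St$, as the only scalar fixing $\ket{\St}$ is $1$. Each of the $d^n$
    labels $\bx\in\M$ has $p_{\St}(\bx)=d^{-n}$, which accounts for all the
    mass.
\end{proof}

\section{A Short Analysis of Skewed Bell Sampling}

We begin with the partner swap. The three expressions below are a single
probability computed in three ways.

\begin{lemma}[Swapping partners]\label{lem:swap}
    For all states $\ket{\alpha},\ket{\beta}\in(\mathbb{C}^d)^{\otimes m}$ and
    all $\bx\in\Zd^{2m}$,
    \begin{align*}
        \sum_{\by} r_{\alpha\beta}(\bx+\by)\,r_{\alpha\beta}(\by)
        =\sum_{\by} p_\alpha(\bx+\by)\,p_\beta(\by)
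        =\sum_{\bz}\omega^{[\bx,\bz]}p_\alpha(\bz)\,p_\beta(\bz).
    \end{align*}
\end{lemma}
\begin{proof}
    On four registers, the event that the Bell outcomes of the pairs $(1,2)$
    and $(3,4)$ add up to $\bx$ has projector
    \begin{align}\label{eq:projector}
        \sum_{\by}\ket{\W_{\bx+\by}}\bra{\W_{\bx+\by}}\otimes
        \ket{\W_{-\by}}\bra{\W_{-\by}}
        =\frac{1}{N^2}\sum_{\bz}\omega^{[\bx,\bz]}\,
        \W_{\bz}\otimes\W_{\bz}^\ast\otimes\W_{\bz}\otimes\W_{\bz}^\ast.
    \end{align}
    Indeed, by~\eqref{eq:eigen} and~\eqref{eq:sum}, both sides multiply the
    basis vector $\ket{\W_{\bu}}\ket{\W_{\bu'}}$ by
    $\mathbf{1}[\bu+\bu'=\bx]$. The right-hand side is symmetric in registers
    $2$ and $4$, so the projector has the same expectation in
    \begin{align*}
        \ket{\alpha,\beta^\ast,\beta,\alpha^\ast}
        \qquad\text{and}\qquad
        \ket{\alpha,\alpha^\ast,\beta,\beta^\ast}.
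    \end{align*}
    By~\eqref{eq:r}, evaluating the left-hand side in these two states gives
    the first and the second expression of the lemma, respectively.
    Evaluating the right-hand side in either state gives
    $N^{-2}\sum_{\bz}\omega^{[\bx,\bz]}
    |\bra{\alpha}\W_{\bz}\ket{\alpha}|^2|\bra{\beta}\W_{\bz}\ket{\beta}|^2$,
    which is the third.
\end{proof}

From now on we regard $k$ registers as one system of $m=kn$ qudits, so that
$N=d^{kn}$. Its labels are matrices
$\bX=\bigl[\begin{smallmatrix}\bV\\ \bW\end{smallmatrix}\bigr]
\in\Zd^{2n\times k}$, with $\W_{\bX}=\bigotimes_i\W_{\bX_i}$,
$[\bX,\bY]=\sum_i[\bX_i,\bY_i]$, and $\langle\bV,\bQ\rangle=\Tr[\bV\bQ^\top]$.
The next relation appears in~\cite{ADIS25} up to a sign, which is absent in
our normalisation.

\begin{lemma}\label{lem:intertwine}
    For all $\bX\in\Zd^{2n\times k}$, we have
    $\B\W_{\bX}\B^\dagger=\W_{\bX\bR}^\ast$.
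\end{lemma}
\begin{proof}
    Since $\bR\bR^\top=-\bI$, we have
    $-\langle\bV\bR,\bQ\bR\rangle=\langle\bV,\bQ\rangle$. Hence both sides
    send $\ket{\bQ\bR}$ to
    $\omega^{\langle\bV,\bQ\rangle}\ket{\bQ\bR+\bW\bR}$.
\end{proof}

We can now prove Result~\ref{res:dist}.

\begin{theorem}\label{thr:dist}
    For every state $\ket{\psi}\in(\mathbb{C}^d)^{\otimes n}$ and every
    $\bX\in\Zd^{2n\times k}$,
    \begin{align*}
        b_\psi(\bX)
        =\sum_{\bY\in\Zd^{2n\times k}}\prod_{i=1}^k
            p_\psi(\bX_i+\bY_i)\,p_\psi((\bY\bR)_i)
        =\sum_{\bY\in\Zd^{2n\times k}}\prod_{i=1}^k
            \omega^{[\bX_i,\bY_i]}p_\psi(\bY_i)\,p_\psi((\bY\bR)_i).
    \end{align*}
    For a stabiliser state $\ket{\St}$, we have
    $b_{\St}(\bX)=d^{-kn}\cdot\mathbf{1}[\bX_1,\dots,\bX_k\in\M]$.
\end{theorem}
\begin{proof}
    Put $\ket{\alpha}\triangleq\ket{\psi}^{\otimes k}$ and
    $\ket{\beta}\triangleq\B^\dagger\ket{\alpha^\ast}$. As $\B$ is real, a
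    round is a Bell measurement of $\ket{\alpha,\beta^\ast}$, and so
    \begin{align}\label{eq:b}
        b_\psi(\bX)=\sum_{\bY}r_{\alpha\beta}(\bX+\bY)\,r_{\alpha\beta}(\bY).
    \end{align}
    We have $p_\alpha(\bY)=\prod_i p_\psi(\bY_i)$ and
    \begin{align*}
        p_\beta(\bY)
        =N^{-1}|\bra{\alpha^\ast}\W_{\bY\bR}^\ast\ket{\alpha^\ast}|^2
        =p_\alpha(\bY\bR). \tag{by Lemma~\ref{lem:intertwine}}
    \end{align*}
    Substituting into Lemma~\ref{lem:swap} gives both formulas.

    If $\ket{\psi}=\ket{\St}$, then by Lemma~\ref{lem:uniform}, $p_\alpha$ is
    uniform on the group $\M^k$ of matrices with all columns in $\M$. The
    bijection $\bY\mapsto\bY\bR$ maps this finite group into itself, hence
    onto itself, so $p_\beta=p_\alpha$. By the first formula, $b_{\St}$ is the
    distribution of the difference of two independent uniform elements of
    $\M^k$, which is again uniform.
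\end{proof}

Result~\ref{res:conj} follows from the single value $b_{\St}(\mathbf{0})$, and
the Pauli operator comes out explicitly.

\begin{theorem}\label{thr:conj}
    Let $\ket{\St}$ be a stabiliser state, and let $\bX$ be any outcome of
    positive probability in a round of skewed Bell sampling on $\ket{\St}$.
    Then
    \begin{align*}
        \B\ket{\St}^{\otimes k}\propto
        \W_{\bX\bR}^\ast\ket{\St^\ast}^{\otimes k},
    \end{align*}
    where $\W_{\bX\bR}^\ast=\bigotimes_{i=1}^k\W_{(\bX\bR)_i}^\ast$ is a
    tensor product of Weyl operators.
\end{theorem}
\begin{proof}
    Keep $\ket{\alpha}$ and $\ket{\beta}$ from the previous proof. By
    Theorem~\ref{thr:dist}, \eqref{eq:b}, and~\eqref{eq:r},
    \begin{align*}
        1=N\,b_{\St}(\mathbf{0})=N\sum_{\bY}r_{\alpha\beta}(\bY)^2
        =\sum_{\bY}r_{\alpha\beta}(\bY)\,|\bra{\alpha}\W_{\bY}\ket{\beta}|^2.
    \end{align*}
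    The last sum is an average of numbers that are at most $1$, so
    $|\bra{\alpha}\W_{\bX}\ket{\beta}|=1$. By the equality case of
    Cauchy--Schwarz, $\ket{\alpha}\propto\W_{\bX}\ket{\beta}$. Therefore
    $\B\ket{\alpha}\propto\B\W_{\bX}\B^\dagger\ket{\alpha^\ast}
    =\W_{\bX\bR}^\ast\ket{\alpha^\ast}$ by Lemma~\ref{lem:intertwine}.
\end{proof}

\begin{remark}
    In {\rm\cite{ADIS25}}, Result~\ref{res:conj} is written as an equality of
    vectors, which presupposes a choice of global phase. If
    $\B\ket{\St}^{\otimes k}=\lambda\mathcal{P}\ket{\St^\ast}^{\otimes k}$,
    then replacing $\ket{\St}$ by $\mathrm{e}^{\mathrm{i}\theta}\ket{\St}$
    replaces $\lambda$ by $\mathrm{e}^{2\mathrm{i}k\theta}\lambda$. So one can
    always arrange $\lambda=1$, in either normalisation of the Weyl operators.
\end{remark}

\subsection{A further property of the measurement outcome}

Since Theorem~\ref{thr:conj} expresses the Pauli operator through an observed
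outcome, the operator can be undone. For qubits this is implicit
in~\cite{Mon17}.

\begin{corollary}
    For every $d\geq 2$ and $n\geq 1$, there is a quantum channel that maps
    $\ket{\St}^{\otimes 12}$ exactly to $\ket{\St^\ast}^{\otimes 4}$ for all
    stabiliser states $\ket{\St}\in(\mathbb{C}^d)^{\otimes n}$.
\end{corollary}
\begin{proof}
    Take $k=4$. Run one round on eight copies to obtain $\bX$, and apply
    $(\W_{\bX\bR}^\ast)^\dagger\B$ to the other four.
\end{proof}

\appendix
\section{Stabiliser Groups Defined by Maximality}\label{app:maximal}

Stabiliser groups are introduced by their size in~\cite[Section~1.1]{ADIS25}
and by maximality in~\cite[Section~2.4]{ADIS25}. The following standard fact
shows that our proofs apply under the second convention as well.

\begin{lemma}
    Let $\St$ be maximal among the subgroups of $\mathscr{P}_d^n$ containing
    no scalar other than $\bI$, and let $\ket{\St}$ be a state fixed by $\St$.
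    Then $|\St|=d^n$.
\end{lemma}
\begin{proof}
    Let $\M$ be the set of labels of $\St$. Then $|\M|=|\St|$ and
    $p_{\St}=d^{-n}$ on $\M$. As $p_{\St}$ sums to $1$, it suffices to show
    that $\bra{\St}\W_{\bx}\ket{\St}\neq 0$ implies $\bx\in\M$.

    Take such an $\bx=(\bv,\bw)$. For $\mathcal{P}\in\St$, the operator
    $\mathcal{P}^\dagger\W_{\bx}\mathcal{P}$ is a multiple of $\W_{\bx}$ with
    the same non-zero expectation in $\ket{\St}$, so it equals $\W_{\bx}$.
    Hence $\W_{\bx}$ preserves the space of vectors fixed by $\St$, and has an
    eigenvector $\ket{\phi}$ there, with eigenvalue $\lambda$, say.

    Let $D$ be the order of $\tau$, which is $d$ for odd $d$ and $2d$ for even
    $d$. In both cases $d$ divides $\binom{D}{2}$, so~\eqref{eq:weyl} gives
    $\W_{\bx}^D=\omega^{\binom{D}{2}\langle\bv,\bw\rangle}\bI=\bI$. Thus
    $\lambda$ is a power of $\tau$ and
    $\lambda^{-1}\W_{\bx}\in\mathscr{P}_d^n$. The group generated by $\St$ and
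    $\lambda^{-1}\W_{\bx}$ fixes $\ket{\phi}$, so it contains no scalar other
    than $\bI$. By maximality it equals $\St$, and therefore $\bx\in\M$.
\end{proof}

\end{document}
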